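\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathbb{K}}
\newcommand{\lv}{\operatorname{lv}}

\begin{document}
\title{A Quadratic Threshold for Approximating Ordinal Two-Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A biplot with two ordinal factors usually omits some incidences of a formal context.
Dürrschnabel and Stumme proved that minimizing the number of omitted incidences is NP-hard.
We determine how close an efficient algorithm can come to this minimum~$k$, as a function of~$k$.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always omits at most $k^{2-\varepsilon}$ incidences, and none has approximation ratio $n^{1/2-\varepsilon}$, where $n$ is the number of objects and attributes and $\varepsilon>0$ is fixed.
The exponent~$2$ is optimal: we give a polynomial-time algorithm that omits $O(k^2\log^2(k+2))$ incidences.
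We also show that if $\tau$ vertex deletions make the incompatibility graph bipartite, then $k\le\tau^2$, and that this bound is tight up to a factor of four.
The tight examples answer an open question of Dürrschnabel and Stumme.
\end{abstract}

\section{Introduction}

Ordinal factor analysis, introduced by Ganter and Glodeanu~\cite{GG}, displays a binary dataset in a plot whose two axes are chains of attributes.
An object has every attribute up to its position on either axis.
Such a plot never shows a false incidence, but in general it cannot show all true ones.
We call the number of omitted incidences the \emph{loss} of the plot and write $\ell(\K)$ for the least possible loss on a formal context~$\K$.

Dürrschnabel and Stumme~\cite{DS} proved that deciding whether a given loss can be attained is NP-complete.
They also proposed the algorithm \textsc{Ord2Factor}, which repeatedly passes to a large induced bipartite subgraph of the incompatibility graph.
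They asked whether one round can fail when that subgraph has maximum size.
Their results leave open whether a loss close to $\ell(\K)$ can be reached in polynomial time.

We show that the best polynomial-time guarantee is essentially the square of the optimum, provided that $\mathrm{P}\ne\mathrm{NP}$.
For contexts with $n$ objects and attributes in total, and for each fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish
\[
\ell(\K)\le k\qquad\text{from}\qquad \ell(\K)>\max\{k^{2-\varepsilon},\,n^{1/2-\varepsilon}k\}
\]
(Theorem~\ref{thm:hard}).
Conversely, a deterministic polynomial-time algorithm reaches loss at most $16k^2\ln^2(4k)$ whenever $\ell(\K)=k\ge1$ (Theorem~\ref{thm:alg}).
Under the Exponential Time Hypothesis, this guarantee is optimal up to a power of $\log k$ (Corollary~\ref{cor:eth}).

The same square governs the use of bipartite subgraphs.
If $\tau(\K)$ is the least number of vertices whose deletion makes the incompatibility graph bipartite, then $\tau(\K)\le\ell(\K)\le\tau(\K)^2$, and there are contexts with arbitrarily large $\ell(\K)\ge\tau(\K)^2/4$ (Theorem~\ref{thm:gap}).
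In particular, one round of \textsc{Ord2Factor} can fail for every maximum bipartite subgraph.
This already happens with 19 objects and 19 attributes.

\section{Related Work}

The closest work is~\cite{DS}, whose hardness proof starts from a theorem of Felsner and Reuter~\cite{FR} on two-dimensional extensions of orders.
Dürrschnabel and Stumme also studied the greedy choice of one factor at a time~\cite{DSgreedy}.
We know of no earlier polynomial-factor inapproximability result for the loss of two factors, and of no earlier polynomial-time guarantee that depends only on the optimum.
In graph terms, the problem is to add the fewest edges between the sides of a bipartite graph so that it becomes a two-directional orthogonal ray graph~\cite{STU}.

A context has loss zero exactly if its incompatibility graph is bipartite, by results of Cogis~\cite{Cogis} and of Doignon, Ducamp and Falmagne~\cite{DDF}.
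With three factors, recognizing loss zero is already NP-complete~\cite{Yan}.
With one factor, the problem is a special case of single-machine scheduling with precedence constraints, which Ambühl and Mastrolilli~\cite{AM} showed to be a vertex cover problem.
Theorem~\ref{thm:gap} shows that the corresponding graph relaxation for two factors is not exact.

Our algorithm allows all incidences in one rectangle to be omitted.
This is the setting of partitioned probe graphs, which has been studied for chain graphs~\cite{Le} and for comparability graphs~\cite{CCKLP}.
Takaoka~\cite{Tak} recolors a bipartition to obtain two chain subgraphs in a different restricted covering problem.
Our recoloring step is modeled on the pivoting steps for tournaments in~\cite{AM,ACN}.
To find the initial bipartite subgraph we use the region growing technique of Garg, Vazirani and Yannakakis~\cite{GVY}.

\section{Foundations}

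A \emph{formal context} $\K=(G,M,I)$ consists of disjoint finite sets $G$ of objects and $M$ of attributes and a set $I\subseteq G\times M$ of \emph{incidences}.
We put $n=|G|+|M|$ and call the pairs in $(G\times M)\setminus I$ \emph{gaps}.
A set $F\subseteq G\times M$ is a \emph{Ferrers relation} if its rows $F(g)=\{m\mid(g,m)\in F\}$ form a chain under inclusion.
A \emph{factor} of $\K$ is a Ferrers relation contained in~$I$.
The \emph{loss} of two factors $F_1,F_2$ is $|I\setminus(F_1\cup F_2)|$, and $\ell(\K)$ is its minimum.
Deleting a pair from a shortest nonempty row of a factor leaves a factor, so every loss between $\ell(\K)$ and $|I|$ occurs.
For $k\le|I|$, the decision problem of~\cite{DS} thus asks whether $\ell(\K)\le k$.

Two incidences $(g,m)$ and $(g',m')$ are \emph{incompatible} if $(g,m')$ and $(g',m)$ are gaps.
These pairs are the edges of the \emph{incompatibility graph}, whose vertex set is~$I$.
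An \emph{odd cycle transversal} of a graph is a set of vertices whose deletion leaves a bipartite graph.
Thus $\tau(\K)$ is the least size of an odd cycle transversal of the incompatibility graph.

An \emph{alternating cycle} of length $r\ge2$ in a set $D\subseteq I$ is a cyclic sequence of gaps $(g_1,m_1),\dots,(g_r,m_r)$ with $(g_{j+1},m_j)\in D$ for all $j$ modulo~$r$.
Those of length two correspond to incompatible pairs in~$D$.
The following facts are standard.

\begin{lemma}\label{lem:cycle}
\textup{(a)} If $\prec$ is a linear order on $G\cup M$ with $g\prec m$ for every gap $(g,m)$, then $\{(g,m)\mid m\prec g\}$ is a factor.

\textup{(b)} A set $D\subseteq I$ is contained in a factor if and only if it has no alternating cycle.
In this case, such a factor can be found in polynomial time.
\end{lemma}

\begin{proof}
In (a), the relation contains no gap and its rows are initial segments of~$M$.
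For (b), consider the digraph on $G\cup M$ with an arc from $g$ to $m$ for each gap $(g,m)$ and an arc from $m$ to $g$ for each $(g,m)\in D$.
If $D$ has no alternating cycle, this digraph is acyclic, and we apply (a) to a topological order.
Conversely, an alternating cycle in a factor $F$ would give $F(g_j)\subsetneq F(g_{j+1})$ for all $j$ modulo $r$, which is impossible.
\qed
\end{proof}

\section{Inflations of Formal Contexts}

Both of our lower bounds use contexts with three different multiplicities of rows and columns.
A \emph{skeleton} is a formal context $\K$ in which each object and attribute $w$ has a \emph{level} $\lv(w)\in\{0,1,2\}$.
For an integer $\lambda\ge1$, the \emph{inflation} $\K^\lambda$ replaces each $w$ by $\lambda^{\lv(w)}$ copies.
Copies are incident exactly if their originals are.
Two incidences of $\K^\lambda$ are therefore incompatible exactly if their originals are, and each factor of $\K$ inflates to a factor of~$\K^\lambda$.

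An incidence $(g,m)$ of the skeleton is \emph{essential} if $\lv(g)+\lv(m)\ge2$.
It then has at least $\lambda^2$ copies, whereas any other incidence has at most~$\lambda$.

\begin{lemma}\label{lem:inflate}
If no two factors of a skeleton $\K$ cover all its essential incidences, then $\ell(\K^\lambda)\ge\lambda^2$.
\end{lemma}

\begin{proof}
Suppose that two factors of $\K^\lambda$ have loss less than $\lambda^2$.
Select one copy of every object and attribute, uniformly and independently.
A given copy of an essential incidence has both ends selected with probability at most $\lambda^{-2}$.
Hence some selection contains no uncovered copy of an essential incidence.
Restricting the two factors to this selection gives two factors of $\K$ that cover all essential incidences.
\qed
\end{proof}

\begin{figure}[t]
\centering
$\begin{array}{cc|ccccc}
 & & \;A\; & \;B\; & \;C\; & \;U\; & \;V\;\\
 & \text{ level } & 0 & 2 & 1 & 1 & 1\\\hline
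a & 0 &         & \bullet & \times  &       &       \\
b & 1 & \times  &         & \bullet &       &       \\
c & 2 & \bullet & \circ   &         &       & \circ \\
u & 1 &         & \circ   &         & \circ & \circ \\
v & 1 &         &         &         &       & \circ
\end{array}$
\caption{The skeleton $\K_0$. Each of the three symbols denotes an incidence, and the empty cells are gaps. Only the two incidences shown as $\times$ are not essential.}
\label{fig:skeleton}
\end{figure}

The skeleton in Figure~\ref{fig:skeleton} shows that the incompatibility graph can greatly underestimate the loss.

\begin{proposition}\label{prop:example}
For all $\lambda\ge1$ we have $\tau(\K_0^\lambda)\le2\lambda$ and $\ell(\K_0^\lambda)\ge\lambda^2$.
\end{proposition}

\begin{proof}
The incidences $\circ$ form a factor, so no two of them are incompatible.
No two incidences $\bullet$ are incompatible either, because $(a,C)$, $(b,A)$ and $(c,B)$ are incidences.
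Thus the $2\lambda$ copies of $(a,C)$ and $(b,A)$ form an odd cycle transversal.

The essential incidences
\[
(c,A),\ (u,U),\ (b,C),\ (v,V),\ (a,B)
\]
form a path in the incompatibility graph of $\K_0$.
If two factors cover this path, then one of them contains $(c,A)$, $(b,C)$ and $(a,B)$.
That factor has the alternating cycle $(a,A),(c,C),(b,B)$, contrary to Lemma~\ref{lem:cycle}.
Now apply Lemma~\ref{lem:inflate}.
\qed
\end{proof}

\section{An Algorithm for Covering Everything Outside a Rectangle}\label{sec:rect}

The two inessential incidences in Figure~\ref{fig:skeleton} span the rectangle $\{a,b\}\times\{A,C\}$, which also contains the essential incidence $(b,C)$.
We now show that bipartiteness does suffice once a whole rectangle may be omitted.

Fix a context $(G,M,I)$ and sets $R\subseteq G$ and $T\subseteq M$, and let $J=I\setminus(R\times T)$.
The elements of $R\cup T$ are \emph{marked}.
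A gap is \emph{free} if neither of its ends is marked.
Two gaps $e=(g,m)$ and $e'=(g',m')$ have the \emph{cross pairs} $(g',m)$ and $(g,m')$.
We call $e$ and $e'$ \emph{linked} if neither cross pair lies in $R\times T$.
A free gap is linked to every gap.

Let $\chi\colon J\to\{1,2\}$ be a \emph{proper coloring}, that is, one that gives different colors to incompatible incidences.
Incompatibility always refers to the original relation~$I$.
Write $e\to_i e'$ if $(g',m)\in J$ and $\chi(g',m)=i$.
A \emph{cycle} of $\chi$ is a sequence $e_1\to_i\dots\to_i e_r\to_i e_1$, which is an alternating cycle in one color class.
A \emph{triangle} is a cycle of length three.
Properness means that there is no cycle of length two.

\begin{lemma}\label{lem:basic}
Let $\chi$ be a proper coloring and $i\in\{1,2\}$.
\begin{enumerate}
\item[\textup{(a)}] If $(g_1,m_1)\to_i(g_2,m_2)\to_i(g_3,m_3)$, then $(g_3,m_1)$ is not a gap.
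\item[\textup{(b)}] If $e,e'$ are linked and neither cross pair is a gap, then both cross pairs lie in $J$ and have different colors. In particular, $e\to_i e'$ or $e'\to_i e$.
\item[\textup{(c)}] If a cycle contains no free gap, then any two of its gaps are linked.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $(g_2,m_1)$ and $(g_3,m_2)$ would be incompatible, although they have the same color.

(b) The cross pairs are incidences outside $R\times T$, and they are incompatible because $e$ and $e'$ are gaps.

(c) Let the cycle consist of the gaps $(g_j,m_j)$.
The claim is clear if no $m_j$ is marked.
If $m_j$ is marked, then $g_{j+1}$ is unmarked, since $(g_{j+1},m_j)\in J$.
As the gap $(g_{j+1},m_{j+1})$ is not free, $m_{j+1}$ is marked.
Going around the cycle, we find that none of its objects is marked, and the claim follows again.
\qed
\end{proof}

\begin{lemma}\label{lem:triangle}
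A proper coloring without triangles has no cycles.
\end{lemma}

\begin{proof}
Suppose that $e_1\to_i\dots\to_i e_r\to_i e_1$ is a shortest cycle, with $e_j=(g_j,m_j)$.
Then $r\ge4$.
If the cycle has a free gap, let it be $e_1$.
In either case $e_1$ and $e_3$ are linked, using Lemma~\ref{lem:basic}(c).
The pair $(g_3,m_1)$ is not a gap by Lemma~\ref{lem:basic}(a).
Neither is $(g_1,m_3)$, as otherwise $(g_1,m_3),e_4,\dots,e_r$ would be a cycle of length $r-2$.
By Lemma~\ref{lem:basic}(b), $e_1\to_i e_3$ or $e_3\to_i e_1$.
This gives a cycle of length $r-1$ or $3$, a contradiction.
\qed
\end{proof}

It remains to remove the triangles.
If $\chi$ has a triangle, choose a gap $e=(p,q)$ that lies in a triangle, and choose a free one whenever some triangle contains a free gap.
We call $e$ a \emph{pivot}.
For $i\in\{1,2\}$ put
\begin{align*}
X_i&=\{g\in G\mid (g,q)\in J,\ \chi(g,q)=i\},\\
Y_i&=\{m\in M\mid (p,m)\in J,\ \chi(p,m)=i\}.
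\end{align*}
The \emph{recoloring} $\chi'$ gives color $i$ to all of $J\cap(X_i\times Y_i)$, for both values of $i$, and agrees with $\chi$ elsewhere.
It is well defined because $X_1\cap X_2=\emptyset$.

\begin{lemma}\label{lem:pivot}
The recoloring $\chi'$ is proper.
Every triangle of $\chi'$ is a triangle of $\chi$ and avoids the pivot~$e$.
\end{lemma}

\begin{proof}
Fix a color $i$ and let $\bar\imath=3-i$.
We write $\to$ for the arrows of color $i$ under $\chi$ and $\Rightarrow$ for those under $\chi'$.
Gaps are written as $f_j=(g_j,m_j)$.
Note that $g_j\in X_i$ means $e\to f_j$ and that $m_j\in Y_i$ means $f_j\to e$.
As $\chi$ is proper, no gap lies in $X_i\times Y_i$.
Also, only pairs in $X_i\times Y_i$ can change their color to~$i$.

\smallskip\noindent\emph{Step 1. If $e\to f_1\to f_2\to e$, then $f_1\Rightarrow f_2$ does not hold.}
The pivot is linked to $f_1$ and to $f_2$.
Indeed, either it is free, or no triangle contains a free gap and Lemma~\ref{lem:basic}(c) applies.
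By Lemma~\ref{lem:basic}(a), neither $(p,m_1)$ nor $(g_2,q)$ is a gap.
As $(g_1,q)$ and $(p,m_2)$ have color $i$, Lemma~\ref{lem:basic}(b) gives $m_1\in Y_{\bar\imath}$ and $g_2\in X_{\bar\imath}$.
Hence $\chi'(g_2,m_1)=\bar\imath$.

\smallskip\noindent\emph{Step 2. The recoloring is proper.}
Suppose that $f_1\Rightarrow f_2\Rightarrow f_1$.
One of the two pairs has changed its color, say $(g_1,m_2)$.
Then $g_1\in X_i$ and $m_2\in Y_i$.
Since $f_1$ is a gap, $m_1\notin Y_i$, so $(g_2,m_1)$ has kept its color.
Thus $e\to f_1\to f_2\to e$, which contradicts Step~1.

\smallskip\noindent\emph{Step 3. No new triangle arises.}
Suppose that $f_1\Rightarrow f_2\Rightarrow f_3\Rightarrow f_1$, where $(g_1,m_3)$ has changed its color.
Then $g_1\in X_i$, $m_3\in Y_i$ and $\chi(g_1,m_3)=\bar\imath$.
It follows that $m_1\notin Y_i$ and $g_3\notin X_i$, so $(g_2,m_1)$ and $(g_3,m_2)$ have kept their color.
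Therefore
\begin{equation}\label{eq:four}
e\to f_1\to f_2\to f_3\to e.
\end{equation}

We claim that $e$ and $f_2$ are linked.
Otherwise neither of them is free, and by Lemma~\ref{lem:basic}(c) one of $f_1,f_3$ is free.
Then $f_1$ and $f_3$ are linked.
Their cross pair $(g_1,m_3)$ has color $\bar\imath$ under $\chi$, and $(g_3,m_1)$ is not a gap by Lemma~\ref{lem:basic}(a).
So $f_1\to f_3$ by Lemma~\ref{lem:basic}(b).
Now $e\to f_1\to f_3\to e$ is a triangle with a free gap, although the pivot is not free.
This contradiction proves the claim.

By \eqref{eq:four} and Lemma~\ref{lem:basic}(a), neither cross pair of $e$ and $f_2$ is a gap.
Hence $e\to f_2$ or $f_2\to e$.
In the first case, Step~1 applied to $e\to f_2\to f_3\to e$ contradicts $f_2\Rightarrow f_3$.
In the second case, Step~1 applied to $e\to f_1\to f_2\to e$ contradicts $f_1\Rightarrow f_2$.

\smallskip
Every triangle of $\chi'$ is thus a triangle of $\chi$ in the same color.
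By Step~1 it does not contain~$e$.
\qed
\end{proof}

\begin{theorem}\label{thm:rect}
Let $\K=(G,M,I)$ be a formal context, $R\subseteq G$ and $T\subseteq M$.
Two factors of $\K$ can cover $I\setminus(R\times T)$ if and only if this set induces a bipartite subgraph of the incompatibility graph of~$\K$.
In this case, two such factors can be computed in polynomial time.
\end{theorem}

\begin{proof}
The condition is necessary because a factor contains no incompatible pair.
For the converse, start with any proper coloring and recolor at a pivot as long as there is a triangle.
By Lemma~\ref{lem:pivot}, the coloring stays proper and no gap serves as a pivot twice.
After at most $|G||M|$ rounds no triangle is left.
By Lemmas~\ref{lem:triangle} and~\ref{lem:cycle}, each color class then extends to a factor.
\qed
\end{proof}

For $R=T=\emptyset$, this is the classical characterization from~\cite{Cogis,DDF}.

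\section{Approximate Ordinal Two-Factorizations}

We first prove the hardness result and then use Theorem~\ref{thm:rect} to match it.

\subsection{Subquadratic Loss is Hard}

The alternating cycle in Figure~\ref{fig:skeleton} prevents three incidences from lying in the same factor.
This suggests a reduction from \textsc{Not-All-Equal 3-Sat}, which is NP-complete~\cite{Sch}.
An instance is a formula $\Phi$ whose clauses are triples $(x,y,z)$ of literals.
An \emph{assignment} is a map $\varphi$ from the literals to $\{1,2\}$ with $\varphi(\bar x)\ne\varphi(x)$ for all~$x$.
The formula is \emph{satisfiable} if some assignment takes both values on every clause.

We build a skeleton $\K_\Phi$ from a sequence of blocks: first one block for each variable, then one for each clause, and then a final block.
Every element of level~$0$ is labeled by a literal.
\begin{itemize}
\item The \emph{block of a variable} has, for each of its two literals $x$, an object $d_x$ of level~$2$ and an attribute $D_x$ of level~$0$ with label~$x$.
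Its gaps are $(d_x,D_{\bar x})$ and $(d_{\bar x},D_x)$.
\item The \emph{block of a clause} $(x,y,z)$ has objects $a,a',b,c$ of levels $0,0,1,2$ and attributes $A,A',B,C$ of levels $0,0,2,1$.
The label of $A$ is $x$, the label of $a$ is $y$, and both $A'$ and $a'$ have the label~$\bar z$.
Its gaps are $(a,A)$, $(a',A')$, $(b,B)$ and $(c,C)$.
\item The \emph{final block} has one attribute $H$ of level~$2$ and, for every literal $x$, an object $h_x$ of level~$0$ with label~$x$.
It has no gaps.
\end{itemize}
Now let the object $g$ and the attribute $m$ lie in different blocks.
If the block of $g$ comes first, then $(g,m)$ is a gap.
If the block of $m$ comes first, then $(g,m)$ is a gap exactly if both have level~$0$ and their labels are complementary.
All other pairs are incidences.

Let $s$ be four times the total number of variables and clauses.
The skeleton has $s$ objects and at most $s$ attributes.

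\begin{lemma}\label{lem:no}
If $\Phi$ is not satisfiable, then $\ell(\K_\Phi^\lambda)\ge\lambda^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:inflate}, it suffices to derive a satisfying assignment from two factors $F_1,F_2$ of $\K_\Phi$ that cover all essential incidences.

Give each element of level~$0$ a \emph{partner} in its own block: $d_x$ for $D_x$, $c$ for $A$ and $A'$, $B$ for $a$ and $a'$, and $H$ for $h_x$.
An element $w$ and its partner form an essential incidence.
Choose $\kappa(w)\in\{1,2\}$ such that $F_{\kappa(w)}$ contains it.
As $(d_x,D_x)$ and $(d_{\bar x},D_{\bar x})$ are incompatible, $\varphi(x)=\kappa(D_x)$ defines an assignment.

Let an attribute $m$ and an object $g$ have level~$0$ and complementary labels, with $m$ in an earlier block than~$g$.
Let $g^*$ be the partner of $m$ and $m^*$ the partner of~$g$.
Both $(g,m)$ and $(g^*,m^*)$ are gaps.
So $(g^*,m)$ and $(g,m^*)$ are incompatible, and $\kappa(m)\ne\kappa(g)$.
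Comparison with $D_{\bar x}$ now shows that $\kappa(g)=\varphi(x)$ for every object $g$ with label~$x$.
Comparison with $h_{\bar x}$ then shows that $\kappa(m)=\varphi(x)$ for every attribute $m$ with label~$x$.

Consider the block of a clause $(x,y,z)$, and let $F_i$ contain its essential incidence $(b,C)$.
If $\varphi(\bar z)=i$, then $F_i$ also contains $(c,A')$ and $(a',B)$, so it has the alternating cycle $(a',A'),(c,C),(b,B)$.
Hence $\varphi(z)=i$.
In the same way, $\varphi(x)=\varphi(y)=i$ would give the alternating cycle $(a,A),(c,C),(b,B)$ in~$F_i$.
Thus $\varphi$ takes both values on the clause.
\qed
\end{proof}

\begin{lemma}\label{lem:yes}
If $\Phi$ is satisfiable and $\lambda\ge s$, then $\ell(\K_\Phi^\lambda)\le2s\lambda$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a satisfying assignment.
For $i\in\{1,2\}$, call an element of level~$0$ \emph{active in order $i$} if $\varphi$ maps its label to~$i$, and \emph{inactive} otherwise.
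We define a linear order $\prec_i$ on the elements of the skeleton.
It starts with the inactive objects and ends with the inactive attributes.
All other elements lie in between, block after block, arranged as follows.
\begin{itemize}
\item A variable block is ordered $d_{\bar x},D_x,d_x$, where $x$ is its literal with $\varphi(x)=i$.
\item In the block of a clause $(x,y,z)$, let $\mathbf a$ list the active objects and $\mathbf A$ the active attributes. The block is ordered
\[
\mathbf A,c,C,b,B,\mathbf a\quad\text{if }\varphi(z)=i,
\qquad\qquad
b,B,\mathbf a,\mathbf A,c,C\quad\text{otherwise.}
\]
\item In the final block, $H$ precedes the active objects.
\end{itemize}

We check that $g\prec_i m$ for every gap $(g,m)$.
This is clear if $g$ or $m$ is inactive, which covers all gaps with complementary labels.
It is also clear if the block of $g$ precedes that of~$m$.
The remaining gaps lie within a block.
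For $(d_{\bar x},D_x)$, $(b,B)$ and $(c,C)$, the claim can be read from the lists.
If $a$ and $A$ are both active, then $\varphi(x)=\varphi(y)=i$, and so $\varphi(z)\ne i$.
If $a'$ and $A'$ are active, then again $\varphi(z)\ne i$.
In both cases $\mathbf a$ precedes~$\mathbf A$.
By Lemma~\ref{lem:cycle}(a), $F_i=\{(g,m)\mid m\prec_i g\}$ is a factor.

Next, let $(g,m)$ be an incidence with at most one end of level~$0$.
If its ends lie in different blocks, then the block of $m$ comes first.
It is covered by $F_i$ for any $i$ in which neither end is inactive, and such an $i$ exists.
Within a block, the incidence between an element of level~$0$ and its partner is covered by the order in which that element is active.
In a clause block, $(b,C)$ is covered by $F_{\varphi(z)}$ and $(c,B)$ by the other factor.
This leaves only $(b,A)$, $(b,A')$, $(a,C)$ and $(a',C)$ in each clause block.

These are at most $s$ incidences in total, with $\lambda$ copies each.
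There are at most $s^2$ incidences with both ends of level~$0$, with one copy each.
The inflated factors thus have loss at most $s\lambda+s^2\le2s\lambda$.
\qed
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,\frac12)$.
Given a formal context $\K$ with $n$ objects and attributes in total and a positive integer $k$, it is NP-hard to distinguish $\ell(\K)\le k$ from $\ell(\K)>\max\{k^{2-\varepsilon},n^{1/2-\varepsilon}k\}$.
Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm guarantees loss at most $\ell(\K)^{2-\varepsilon}$, and none has approximation ratio $n^{1/2-\varepsilon}$.
\end{theorem}

\begin{proof}
Let $\gamma=\lceil2/\varepsilon\rceil$, $\lambda=(2s)^\gamma$ and $k=2s\lambda=(2s)^{\gamma+1}$.
The context $\K_\Phi^\lambda$ has $n\le2s\lambda^2=(2s)^{2\gamma+1}$ and can be built in polynomial time.
We have
\[
(\gamma+1)(2-\varepsilon)<2\gamma
\qquad\text{and}\qquad
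(2\gamma+1)(\tfrac12-\varepsilon)+\gamma+1<2\gamma .
\]
So both $k^{2-\varepsilon}$ and $n^{1/2-\varepsilon}k$ are less than $\lambda^2$, and the theorem follows from Lemmas~\ref{lem:no} and~\ref{lem:yes}.
\qed
\end{proof}

A stronger assumption gives a finer bound.
By the sparsification lemma~\cite{IPZ}, the Exponential Time Hypothesis implies that \textsc{3-Sat} has no algorithm that is subexponential in the number of variables and clauses.
The usual reduction to \textsc{Not-All-Equal 3-Sat} has linear size, so the hypothesis excludes running time $2^{o(s)}$ for that problem.

\begin{corollary}\label{cor:eth}
Assume the Exponential Time Hypothesis and fix $\alpha>2$.
No polynomial-time algorithm guarantees loss $O(k^2/\log^\alpha(k+2))$, where $k=\ell(\K)$.
\end{corollary}

\begin{proof}
Choose $\delta$ with $2/\alpha<\delta<1$ and run such an algorithm on $\K_\Phi^\lambda$ with $\lambda=2^{\lceil s^\delta\rceil}$.
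This takes time $2^{O(s^\delta)}$, and $\lambda\ge s$ for large~$s$.
The function $k^2/\log^\alpha(k+2)$ is unbounded and eventually increasing.
If $\Phi$ is satisfiable, Lemma~\ref{lem:yes} therefore bounds the loss of the output by $O(s^{2-\delta\alpha}\lambda^2)$, which is less than $\lambda^2$ for large~$s$.
Otherwise the loss is at least $\lambda^2$ by Lemma~\ref{lem:no}.
This decides satisfiability in time $2^{o(s)}$.
\qed
\end{proof}

\subsection{Bipartite Subgraphs Determine the Loss up to a Square}

By Theorem~\ref{thm:rect}, a bipartite subgraph can always be repaired by giving up the rectangle that the deleted incidences span.

\begin{lemma}\label{lem:repair}
Given an odd cycle transversal $S$ of the incompatibility graph of $(G,M,I)$, one can compute in polynomial time two factors with loss at most $|S|\cdot\min\{|S|,|G|,|M|\}$.
\end{lemma}

\begin{proof}
Let $R$ and $T$ be the sets of objects and attributes that occur in~$S$.
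The set $I\setminus(R\times T)$ is contained in $I\setminus S$, so it induces a bipartite subgraph.
Theorem~\ref{thm:rect} gives two factors with loss at most $|R||T|$, where $|R|\le\min\{|S|,|G|\}$ and $|T|\le\min\{|S|,|M|\}$.
\qed
\end{proof}

\begin{theorem}\label{thm:gap}
Every formal context satisfies $\tau(\K)\le\ell(\K)\le\tau(\K)^2$.
There are contexts with arbitrarily large $\ell(\K)$ for which $\ell(\K)\ge\tau(\K)^2/4$.
\end{theorem}

\begin{proof}
As observed in~\cite{DS}, the incidences omitted by two factors form an odd cycle transversal.
This is the first inequality.
The other claims follow from Lemma~\ref{lem:repair} and Proposition~\ref{prop:example}.
\qed
\end{proof}

The context $\K_0^3$ has 19 objects and 19 attributes.
Every maximum induced bipartite subgraph of its incompatibility graph omits at most six incidences, while every union of two factors omits at least nine.
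None of these subgraphs is therefore the incidence relation of a two-factorizable context.
This answers Open Question~1 of~\cite{DS} in the affirmative.

\subsection{Computing Factorizations with Nearly Quadratic Loss}

We still need an odd cycle transversal whose size is bounded in terms of the optimum alone.
The next lemma is a variant of region growing~\cite{GVY}, and we include its proof for completeness.

\begin{lemma}\label{lem:oct}
If the smallest odd cycle transversal of a graph has size $\tau\ge1$, then one of size at most $4\tau\ln(4\tau)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Compute vertex weights $x_u\ge0$ of minimum sum such that every odd cycle has weight at least~$1$.
This linear program is solvable in polynomial time, as a lightest odd cycle can be found by shortest paths in the bipartite double cover.
The weights sum to at most~$\tau$.

As long as the current graph is not bipartite, choose a vertex $v$ in a non-bipartite component.
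For $u$ in this component, let $d(u)$ be the least weight of a path from $v$ to $u$, counting both ends.
For $0\le r<\frac12$ put
\[
W_r=\{u\mid d(u)\le r\},\qquad Z_r=\{u\mid d(u)-x_u\le r<d(u)\}.
\]
The set $W_r\cup Z_r$ contains $v$ and all neighbors of~$W_r$.
The set $W_r$ induces a bipartite graph: an edge between two of its vertices whose depths in a shortest-path tree have the same parity would close an odd cycle of weight at most $2r<1$.
Since the component is not bipartite, $Z_r\ne\emptyset$.

Let $f(r)=\int_0^r|Z_t|\,dt$.
A vertex $u$ contributes at most $x_u$ to this integral, and it contributes only if $u\in W_r\cup Z_r$.
Hence
\[
r\le f(r)\le x(W_r\cup Z_r)\le\tau .
\]
If $|Z_r|>4\ln(4\tau)f(r)$ held on all of $[\frac14,\frac12)$, integrating the derivative of $\ln f$ would give $f(\frac12)>4\tau f(\frac14)\ge\tau$, which is impossible.
So some $r$ in this interval satisfies $|Z_r|\le4\ln(4\tau)\,x(W_r\cup Z_r)$.
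We find one by minimizing $|Z_r|/x(W_r\cup Z_r)$, since the two sets change only at the values $d(u)$ and $d(u)-x_u$.

Add $Z_r$ to the output, delete $W_r\cup Z_r$ and repeat.
Removing the output from the original graph leaves the sets $W_r$ and a bipartite remainder, with no edges between these parts.
So the output is an odd cycle transversal.
The deleted sets are disjoint, so its size is at most $4\tau\ln(4\tau)$.
\qed
\end{proof}

The complete procedure is as follows.

\medskip\noindent
\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1.} Two factors with nearly quadratic loss\\
\textbf{Input:} a formal context $(G,M,I)$\qquad\textbf{Output:} factors $F_1,F_2$
\smallskip\hrule
\begin{enumerate}
\item Compute an odd cycle transversal $S$ of the incompatibility graph by Lemma~\ref{lem:oct}. Take $S=\emptyset$ if the graph is bipartite.
\item Let $R$ and $T$ be the sets of objects and attributes that occur in~$S$.
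\item Color $I\setminus(R\times T)$ properly with two colors.
\item While there is a triangle, choose a pivot and recolor as in Section~\ref{sec:rect}.
\item Extend the two color classes to factors by Lemma~\ref{lem:cycle} and return them.
\end{enumerate}
\hrule
\end{minipage}
\medskip

\begin{theorem}\label{thm:alg}
Algorithm~1 is deterministic and runs in polynomial time.
Let $k=\ell(\K)$.
If $k=0$, its output has loss zero.
Otherwise its output has loss at most
\[
\min\bigl\{16k^2\ln^2(4k),\ 4k\ln(4k)\cdot\min\{|G|,|M|\}\bigr\}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gap}, $\tau(\K)\le k$.
So $S=\emptyset$ if $k=0$, and otherwise $|S|\le4k\ln(4k)$ by Lemma~\ref{lem:oct}.
Now apply Lemma~\ref{lem:repair}.
\qed
\end{proof}

\section{Runtime Discussion}

Let $N=|G||M|$.
The incompatibility graph can be built in time $O(N^2)$.
There are at most $N$ recolorings, and a pivot can be found by inspecting all triples of gaps.
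Steps 2 to 5 thus take time $O(N^4)$ without any optimization.

Unlike \textsc{Ord2Factor}, the algorithm computes a bipartite subgraph only once.
Any method may be used for this step, including a heuristic, and the loss is always at most $|S|^2$.
The exact algorithm of Reed, Smith and Vetta~\cite{RSV} gives loss at most $\tau(\K)^2$ in time $4^{\tau(\K)}N^{O(1)}$.

\section{Conclusion}

We strengthened the NP-completeness theorem of~\cite{DS} to a polynomial gap and gave an algorithm that matches this gap as a function of the optimal loss~$k$.
If $\mathrm{P}\ne\mathrm{NP}$, the best exponent of $k$ in a polynomial-time guarantee is~$2$.
Under the Exponential Time Hypothesis, only logarithmic factors separate the two bounds.
We also determined, up to a factor of four, how far the loss can exceed the size of a smallest odd cycle transversal of the incompatibility graph.

As a function of the number $n$ of objects and attributes, our bounds do not meet.
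Ratio $n^{1/2-\varepsilon}$ is NP-hard, while Theorem~\ref{thm:alg} gives ratio $O(n\log n)$.
We leave open whether ratio $n^{1/2+o(1)}$ can be achieved in polynomial time.

\end{document}
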